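\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bfK}{\mathbf{K}}
\newcommand{\ol}{\overline}
\newcommand{\ul}{\underline}

\title{A Short Proof for the Interval Observer\\ of Minimal Error Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ito's interval observer combines finitely many gains through componentwise
minima and maxima. His theorem states that the observer encloses the state,
converges in the absence of disturbances, and has a finite asymptotic gain.
It assumes that every gain yields a Metzler error matrix, that one gain for
each frame is uniformly stabilizing along a positive vector, and that the
initial interval and the disturbance bounds are valid. The asymptotic
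statements concern plant solutions that exist for all time.
This paper derives the whole theorem from one two-sided estimate, proved by
Picard iteration. The argument also divides the original bound on the
asymptotic gain by the dimension of the state, and the resulting constant
is attained.
\end{abstract}

\section{Introduction}\label{sec:intro}

An interval observer computes a lower and an upper bound on the state of a
system, and the bounds are valid during transients as well as in the limit
\cite{GRH,ER}. One way to narrow them is to run several observers with
different gains and intersect their intervals \cite{BG,MBG}.
Ito \cite{Ito} merged the gains into a single nonlinear observer, each
component of which uses the gain that is currently most favorable.

The proof in \cite{Ito}, which is the only earlier proof of that theorem known
to the present author, has three stages. Non-negativity of the errors is
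inferred from the direction of the vector field on the boundary of the orthant.
Convergence is obtained from a nonsmooth Lyapunov function, with the help of a
selection of minimizing indices, Rademacher's theorem and Dini derivatives.
The asymptotic gain is then taken from the Lyapunov theory of input-to-state
stability \cite{SW}. This paper replaces the three stages by the estimate
\[
0\le e(t)\le r(t)v ,
\]
where $e$ is the error, $v$ is the positive vector in the stability assumption,
and $r$ solves a stable scalar linear equation. The estimate holds because each
of its two sides survives a step of Picard iteration. Beyond elementary
integration, the only tool is the contraction principle.

The techniques are classical. Lemma~\ref{lem:trap} below is a comparison result
of the M\"uller--Kamke type \cite{Mul,Kam}. It is proved here in full, with the
diagonal shift of the monotone iterative method \cite{LLV} and the weighted
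norm of Bielecki \cite{Bie}. Bounding a positive linear system by a positive
vector is also standard; see \cite[Theorem~4]{Ran}, and \cite{JDB} for related
estimates for monotone systems. For linear Metzler systems,
Mierczy\'nski \cite{Mie} gives a different short proof of positivity.
The contribution of this paper is the observation that one iteration, applied
directly to the nonlinear error equation, gives all of Ito's theorem together
with the existence of the observer's solution. The same lemma shows that the
observer is at least as tight as the intersection of the single-gain observers
started from the same interval, which \cite{Ito} illustrates by simulation.

\medskip\noindent
{\it Notation:}
Inequalities, minima and maxima of vectors are componentwise, and $v\gg0$ means
that all components of $v$ are positive. The Euclidean norm and the maximum
norm are $|\cdot|$ and $|\cdot|_\infty$. A square matrix is Metzler if it has
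no negative entry outside its diagonal. Solutions of differential equations are
locally absolutely continuous. Relations involving derivatives or disturbances
are understood for almost every $t$.

\section{The Interval Observer}\label{sec:obs}

The plant is
\begin{equation}\label{eq:plant}
\dot x=A(y)x+\beta(y,u)+\delta,\qquad y=Cx,\qquad x(0)=x_0,
\end{equation}
with $x(t)\in\R^n$, $y(t)\in\R^p$ and $u(t)\in\R^q$. Here $C$ is constant, $A$
and $\beta$ are locally Lipschitz, $u$ is piecewise continuous, and $\delta$ is
measurable and locally essentially bounded. Let $[0,T)$, $0<T\le\infty$, be the
maximal interval of existence of $x$. The data available to the observer are
$y$, $u$, vectors $\ul x(0),\ol x(0)$ and piecewise continuous functions
$\ul\delta,\ol\delta$ such that
\begin{equation}\label{eq:data}
\ul x(0)\le x_0\le\ol x(0),\qquad \ul\delta\le\delta\le\ol\delta .
\end{equation}
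Given gains $\ol L_k,\ul L_k\in\R^{n\times p}$ indexed by
$k\in\bfK=\{1,\dots,\phi\}$, the observer of \cite{Ito} is
\begin{subequations}\label{eq:obs}
\begin{align}
\dot{\ol x}&=A(y)\ol x+\min_{k\in\bfK}\{\ol L_k(C\ol x-y)\}
+\beta(y,u)+\ol\delta,\\
\dot{\ul x}&=A(y)\ul x+\max_{k\in\bfK}\{\ul L_k(C\ul x-y)\}
+\beta(y,u)+\ul\delta .
\end{align}
\end{subequations}
The functions $\ol x$ and $\ul x$ are called the upper and the lower frame.

\begin{thm}\label{thm:main}
Let $A(\omega)+\ol L_kC$ and $A(\omega)+\ul L_kC$ be Metzler for all
$k\in\bfK$ and $\omega\in\R^p$. Let $\ol l,\ul l\in\bfK$, $\ol v,\ul v\gg0$ and
$\ol\epsilon,\ul\epsilon>0$ satisfy
\begin{equation}\label{eq:stab}
(A(\omega)+\ol L_{\ol l}C)\,\ol v\le-\ol\epsilon\,\ol v,\qquad
(A(\omega)+\ul L_{\ul l}C)\,\ul v\le-\ul\epsilon\,\ul v
\end{equation}
for all $\omega\in\R^p$. Under \eqref{eq:data}, system \eqref{eq:obs} has a
unique solution on $[0,T)$, with the following properties.
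\begin{enumerate}
\item[(i)] If $T=\infty$ and $\delta=\ol\delta=\ul\delta=0$, then
$|\ol x(t)-x(t)|\to0$ and $|\ul x(t)-x(t)|\to0$ as $t\to\infty$.
\item[(ii)] $\ul x(t)\le x(t)\le\ol x(t)$ for all $t\in[0,T)$.
\item[(iii)] If $T=\infty$, then
\begin{subequations}\label{eq:gain}
\begin{align}
\limsup_{t\to\infty}\max_i\frac{\ol x_i(t)-x_i(t)}{\ol v_i}
&\le\frac1{\ol\epsilon}\limsup_{t\to\infty}
\max_i\frac{\ol\delta_i(t)-\delta_i(t)}{\ol v_i},\\
\limsup_{t\to\infty}\max_i\frac{x_i(t)-\ul x_i(t)}{\ul v_i}
&\le\frac1{\ul\epsilon}\limsup_{t\to\infty}
\max_i\frac{\delta_i(t)-\ul\delta_i(t)}{\ul v_i}.
\end{align}
\end{subequations}
\end{enumerate}
\end{thm}

\begin{rem}
This is \cite[Theorem~1]{Ito}, except that the constants there are
$n/\ol\epsilon$ and $n/\ul\epsilon$. The right-hand sides of \eqref{eq:gain}
are non-negative, so the original inequalities follow. The condition $T=\infty$
in (iii) is implicit in \cite{Ito}, since the left-hand sides are otherwise
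undefined.
\end{rem}

\section{The Idea and the Proof}\label{sec:proof}

\subsection{One Estimate: Trapping the Error}\label{ssec:idea}

The two frames are treated together. Put
\[
(e,d)=(\ol x-x,\ \ol\delta-\delta)
\qquad\text{or}\qquad
(e,d)=(x-\ul x,\ \delta-\ul\delta),
\]
and drop the corresponding bars from $L_k$, $l$, $v$ and $\epsilon$.
The matrices $M_k(t)=A(y(t))+L_kC$ are Metzler and continuous on $[0,T)$.
Since $y=Cx$ and $-\max_k(-a_k)=\min_k a_k$, the equation of either frame is
equivalent to
\begin{equation}\label{eq:err}
\dot e=\min_k\{M_ke\}+d,\qquad e(0)=e_0,
\end{equation}
where $e_0\ge0$ and $d\ge0$ by \eqref{eq:data}.

\begin{lem}\label{lem:trap}
Equation \eqref{eq:err} has a unique solution $e$ on $[0,T)$, and $e\ge0$.
Moreover, $e\le w$ for every locally absolutely continuous $w:[0,T)\to\R^n$
that satisfies, for some $j\in\bfK$,
\begin{equation}\label{eq:super}
\dot w\ge M_jw+d,\qquad w(0)\ge e_0 .
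\end{equation}
\end{lem}

\begin{proof}
It suffices to work on an arbitrary interval $[0,\tau]$ with $0<\tau<T$.
Choose $c>0$ so that all $N_k=M_k+cI$ have non-negative entries on $[0,\tau]$,
and let $\lambda>0$ bound their row sums there. For continuous
$z:[0,\tau]\to\R^n$, let $Pz$ be the solution $\xi$ of the $n$ decoupled linear
equations
\[
\dot\xi+c\xi=\min_k\{N_kz\}+d,\qquad \xi(0)=e_0 .
\]
The fixed points of $P$ are exactly the solutions of \eqref{eq:err} on
$[0,\tau]$.

The space of continuous functions is complete in the norm
$\|z\|=\max_{t\in[0,\tau]}\exp(-\lambda t)|z(t)|_\infty$.
As $|\min_ka_k-\min_kb_k|\le\max_k|a_k-b_k|$ for real numbers, variation of
constants gives
\begin{align*}
|(Pz-P\tilde z)(t)|_\infty
&\le\int_0^t\exp(-c(t-s))\,\lambda\exp(\lambda s)\,\|z-\tilde z\|\,ds\\
&\le\frac{\lambda}{\lambda+c}\exp(\lambda t)\,\|z-\tilde z\| .
\end{align*}
Thus $P$ is a contraction. It has a unique fixed point $e$, and $P^mz\to e$
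uniformly for every $z$.

Because the $N_k$ and $d$ are non-negative, $\xi=Pz$ satisfies
\begin{align*}
z\ge0\ &\Rightarrow\ \dot\xi+c\xi\ge0,\\
z\le w\ &\Rightarrow\ \dot\xi+c\xi\le N_jz+d\le N_jw+d\le\dot w+cw .
\end{align*}
Multiply by $\exp(ct)$ and integrate, using $0\le\xi(0)\le w(0)$. The first
line gives $Pz\ge0$, and the second gives $Pz\le w$. Hence $P^m0\ge0$ and
$P^mw\le w$ for all $m$. Letting $m\to\infty$ yields $e\ge0$ and $e\le w$.
\end{proof}

Now put $\gamma(t)=\max_i d_i(t)/v_i$ and define the scalar function $r$ by
\begin{equation}\label{eq:r}
\dot r=-\epsilon r+\gamma,\qquad r(0)=\max_i\,(e_0)_i/v_i .
\end{equation}
Then $r\ge0$, because $\gamma\ge0$ and $r(0)\ge0$. Also $r(0)v\ge e_0$, and
\eqref{eq:stab} gives
\[
M_l(rv)+d\le-\epsilon rv+\gamma v=\dot rv .
\]
So $w=rv$ satisfies \eqref{eq:super} with $j=l$. Lemma~\ref{lem:trap} shows
that \eqref{eq:obs} has a unique solution on $[0,T)$ and that
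\begin{equation}\label{eq:key}
0\le e(t)\le r(t)v\qquad\text{for all }t\in[0,T).
\end{equation}

\subsection{Proof of Item (ii)}

Item (ii) is the left inequality of \eqref{eq:key} for the two choices of $e$.

\subsection{Proof of Item (i)}

Here $\gamma=0$, so $r(t)=r(0)\exp(-\epsilon t)$, and \eqref{eq:key} forces
$e(t)\to0$.

\subsection{Proof of Item (iii)}

There is nothing to prove if $\limsup_{t\to\infty}\gamma(t)=\infty$. Otherwise
take any real $b>\limsup_{t\to\infty}\gamma(t)$. Then $\gamma\le b$ on some
$[t_0,\infty)$, and \eqref{eq:key} and \eqref{eq:r} give, for $t\ge t_0$,
\[
\max_i\frac{e_i(t)}{v_i}\le r(t)\le\frac b\epsilon
+\Bigl(r(t_0)-\frac b\epsilon\Bigr)\exp(-\epsilon(t-t_0)).
\]
Let $t\to\infty$, and then let $b$ decrease to $\limsup_{t\to\infty}\gamma(t)$.
This proves \eqref{eq:gain} and completes the proof of
Theorem~\ref{thm:main}.\qed

\section{Comparing with Multiple Observers}\label{sec:bundle}

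For $k\in\bfK$, let $\ol x^{[k]}$ and $\ul x^{[k]}$ be the frames of the
standard observer obtained by replacing $\bfK$ with $\{k\}$ in \eqref{eq:obs},
with the same initial values and disturbance bounds.

\begin{cor}\label{cor:bundle}
Under \eqref{eq:data} and the Metzler assumption of Theorem~\ref{thm:main},
\[
\max_k\ul x^{[k]}\le\ul x\le x\le\ol x\le\min_k\ol x^{[k]}
\qquad\text{on }[0,T).
\]
\end{cor}

\begin{proof}
Lemma~\ref{lem:trap} does not use \eqref{eq:stab}. Apply it with
$w=\ol x^{[k]}-x$ for the upper frame and $w=x-\ul x^{[k]}$ for the lower
frame. Each satisfies \eqref{eq:super} with equality for $j=k$.
\end{proof}

\section{An Example}\label{sec:ex}

The constants in \eqref{eq:gain} cannot be lowered in general. For any $n\ge2$,
take the plant
\[
\dot x_1=x_2+\delta_1,\qquad
\dot x_i=-x_i+\delta_i\quad(2\le i\le n),\qquad y=x_1,
\]
and the gains $\ol L_k=\ul L_k=[-k,0,\dots,0]^T$, $k=1,2$. Both $M_1$ and $M_2$
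are Metzler. For $v=[1,\dots,1]^T$,
\[
M_1v=[0,-1,\dots,-1]^T,\qquad M_2v=-v,
\]
so \eqref{eq:stab} holds for both frames with $l=2$ and $\epsilon=1$. Let
$\delta=0$, $\ol\delta=-\ul\delta=v$ and $\ol x(0)=\ul x(0)=x_0$. Substitution
in \eqref{eq:err} shows that both errors equal
\[
e(t)=(1-\exp(-t))\,v=r(t)v .
\]
The upper bound in \eqref{eq:key} is therefore exact at all times, and both
sides of each inequality in \eqref{eq:gain} equal $1$. The bound given by
\cite[Theorem~1]{Ito} for these data is $n$.

\section{Conclusions}\label{sec:conc}

Ito's theorem follows from the single estimate \eqref{eq:key}. The lower bound
holds because every gain respects non-negativity. The upper bound holds because
the minimum never exceeds the term of the stabilizing gain. Picard iteration
carries both facts to the solution, so there is no need to identify the active
gain or to differentiate a nonsmooth function of the error.

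\end{document}
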